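\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PS}{\mathsf{PSPACE}}
\numberwithin{equation}{section}

\begin{document}
\title{Quantum Boltzmann machine learning with hidden units is PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient-based training of a Boltzmann machine reduces to preparing thermal states if the visible units are classical, or if there are no hidden units. For quantum visible units together with hidden units, Wilde recently found a formula for the gradient of the quantum relative entropy and an algorithm for estimating it. The cost is polynomial in an inverse eigenvalue $\kappa$, which is exponential in the number of visible qubits. He asked whether this dependence can be removed, for example by a quantum version of contrastive divergence. In this paper, I prove that estimating the gradient, descending to an approximate stationary point, and approximately minimizing the loss are all $\PS$-complete. The gradient is hard to estimate to constant accuracy already for a restricted machine on a two-dimensional lattice, with bounded weights, whose hidden units are independent random bits and whose thermal state is unentangled. Training is hard with all parameters free and with a target that the model nearly fits. Consequently, no efficient algorithm solves these problems, even if it can prepare arbitrary thermal states, unless the counting hierarchy collapses. The obstruction is purely computational, since polynomially many copies of the target suffice for optimal training. Finally, I extend the hardness of the gradient to the Petz--Tsallis relative entropies.
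\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and motivation}

The learning rule for classical Boltzmann machines reduces gradient estimation to sampling \cite{Ackley}. Each partial derivative of the loss is a difference of two thermal averages, one with the visible units clamped to the data and one with all units free. For a restricted machine, the clamped average is available in closed form, and contrastive divergence approximates the free one by a Markov chain \cite{Hinton}. Sampling can be hard \cite{Long}, but it is the only obstacle to running gradient descent.

Quantum Boltzmann machines \cite{Amin,Kieferova} are usually studied with the same division of labor in mind. One assumes that thermal states can be prepared, and one tries to minimize the quantum relative entropy $D(\rho\|\sigma_v(\theta))$ between a target $\rho$ and the state $\sigma_v(\theta)$ of the visible units. This works when there are no hidden units, in which case the problem is even convex \cite{Kieferova,Coopmans}. The gradient is also a difference of thermal averages when the visible units are classical \cite{Demidik,Wilde}.

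The remaining case, with hidden units and quantum visible units, is the one needed for latent-variable models of quantum data (see \cite{Lorenz} for a recent discussion). Wiebe and Wossnig gave a variational bound and an approximation scheme for it \cite{Wiebe}. Wilde then derived an exact formula for the gradient and estimated it with $\tilde O(\kappa^3/\varepsilon^2)$ thermal-state preparations, where $\kappa^{-1}I\le\sigma_v(\theta)$ \cite{Wilde}. Since $\kappa$ is at least the dimension of the visible system, this cost is exponential. The main open question of \cite[Section~7]{Wilde} is to find a fully quantum contrastive divergence algorithm, or at least some training algorithm whose runtime does not depend on $\kappa$.

The earlier lower bounds that I know of leave room for such an algorithm. Hardness for classical machines \cite{Long} and hardness of simulating quantum training classically \cite{Kieferova} are no obstacle to a quantum computer that is handed thermal states. Query lower bounds for modular flow \cite{Lim} and the Petz recovery map \cite{Gilyen} concern particular subroutines applied to black-box states, whereas a learner knows the Hamiltonian of its own model.

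\subsection{Summary of contributions}

In this paper, I answer the question in the negative by determining the complexity of the following problems. The input contains the graph of a restricted machine with visible qubits and classical hidden units, a circuit preparing $\rho$, and an accuracy $\varepsilon$. Write $D(\theta)\equiv D(\rho\|\sigma_v(\theta))$.
\begin{itemize}
\item \textsc{Gradient}: given $\theta$, estimate a specified partial derivative of $D(\theta)$ to within $\varepsilon$.
\item \textsc{Local Training}: given $\theta_0$, find $\theta$ with $D(\theta)\le D(\theta_0)+\varepsilon$ and $\|\nabla D(\theta)\|_\infty\le\varepsilon$.
\item \textsc{Global Training}: given $w_{\max}$, find a $\theta$ that minimizes $D(\theta)$ to within $\varepsilon$ subject to $\|\theta\|_\infty\le w_{\max}$.
\end{itemize}
Here $1/\varepsilon$, $w_{\max}$, and the magnitudes of the input parameters are bounded by the input length. \textsc{Local Training} asks only for the usual guarantee of gradient descent on a nonconvex function, and it does not prescribe a method.

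\begin{thm}\label{thm:main}
All three problems are $\PS$-complete. That is, each is solvable in polynomial space, and every language in $\PS$ can be decided in deterministic polynomial time from a solution to a single instance of any one of them.
\end{thm}

Theorem~\ref{thm:main} follows from Theorems~\ref{thm:gradient}, \ref{thm:training}, and~\ref{thm:upper}, and the hard machines are very simple. For \textsc{Gradient}, they are two-dimensional with bounded weights, and $\varepsilon$ is a constant. Their thermal state is prepared by tossing a fair coin for each hidden unit and preparing each visible qubit according to at most three neighboring coins. A classical restricted machine of this kind has an easily estimated gradient. For \textsc{Global Training} of a machine with $N$ units, hardness persists up to an additive error $N^{1-a}$, for every constant $a>0$.

\begin{cor}\label{cor:oracle}
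None of the three problems has a quantum algorithm with runtime polynomial in the input length and $\ln\kappa$, unless $\mathsf{BQP}=\PS$. Even with an oracle for $\#\mathsf P$, there is no such algorithm unless $\PS=\mathsf{PP}^{\mathsf{PP}}$, which would collapse the counting hierarchy.
\end{cor}

Indeed, $\ln\kappa$ is polynomial in the input length, and the inclusion $\mathsf{BQP}\subseteq\mathsf{PP}$ relativizes \cite{Adleman}. A $\#\mathsf P$ oracle is more than what is assumed in the literature on training. It evaluates sums of Taylor coefficients of $e^{-G/2}$, and so it computes partition functions and prepares purified thermal states of arbitrary local Hamiltonians $G$ of polynomial norm, by the method of \cite{Grover}. Corollary~\ref{cor:oracle} therefore applies to any form of contrastive divergence that guarantees an approximate gradient or local training, even if thermalization is free.

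The mechanism is as follows. A mixture of product states can equal the Laplacian $H$ of an exponentially large graph with one absorbing vertex. If a hidden bit selects between $H$ and $\gamma I$, then the gradient with respect to its bias contains the resolvent $\gamma(H+\gamma I)^{-1}$. This operator describes a random walk run for a time $1/\gamma$, which can be exponentially long. Three further steps make this effect survive bounded weights, two-dimensional geometry, and the absence of couplings between hidden units. A last step uses the training data to force every good fit to be the hard machine.

The argument builds on several known ideas. Exponentially small eigenvalues were connected to $\PS$ by Fefferman and Lin \cite{Fefferman}, Laplacians were studied as density operators in \cite{Braunstein}, and the source problem of my reduction is due to Gopalan \emph{et al.}~\cite{Gopalan}. I also use concatenated error detection \cite{Steane,Knill}, a crossbar layout like those of quantum annealing \cite{Choi}, and the identification of a latent variable from three independent views \cite{Allman}.

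\subsection{Paper organization}

The remaining sections proceed as follows:
\begin{itemize}
\item Section~\ref{sec:prelim} reviews the model and proves two dimension-free estimates for the derivative of the matrix logarithm.
\item Section~\ref{sec:gradient} proves the hardness of the gradient, and deduces that of the loss and of modular flow. A purely classical step is deferred to Appendix~\ref{app:ising}.
\item Section~\ref{sec:training} proves the hardness of training and the matching upper bounds.
\item Section~\ref{sec:tsallis} treats the Petz--Tsallis relative entropies, and Section~\ref{sec:conclusion} discusses what remains open.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The Pauli matrices are $X,Y,Z$, the spectral norm is $\|\cdot\|$, and $D(\rho\|\sigma)\coloneqq\Tr[\rho(\ln\rho-\ln\sigma)]$. For positive definite operators, I write
\begin{equation}
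A\approx_\eta A'\quad\Longleftrightarrow\quad e^{-\eta}A\le A'\le e^{\eta}A.
\end{equation}
This relation is preserved by sums, its errors add under tensor products, and by operator monotonicity it implies $\|\ln A-\ln A'\|\le\eta$. Reductions start from instances of size $m$, which is assumed sufficiently large, and $o(1)$ refers to $m\to\infty$. A real parameter is constructed in polynomial time if $k$ of its digits can be computed in time polynomial in the instance length and $k$.

\subsection{Review of restricted quantum--classical Boltzmann machines}

I use the model of \cite{Wiebe} and \cite[Section~4.3]{Wilde}, with single-qubit Pauli terms and the opposite overall sign. Take a bipartite graph on $N$ units, with visible units $i$ and hidden units $j$. For $\theta=(a,b,w)$, let
\begin{equation}
G(\theta)\coloneqq-\sum_j b_jZ_j-\sum_i\sum_{P\in\{X,Y,Z\}}P_i\Big(a_{i,P}+\sum_{j\sim i}w_{i,j,P}Z_j\Big).
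\end{equation}
The hidden units are classical signs $x_j\in\{\pm1\}$. Define the \emph{field} on qubit $i$ as
\begin{equation}
F_i(x)\coloneqq\sum_P\Big(a_{i,P}+\sum_{j\sim i}w_{i,j,P}\,x_j\Big)P.
\end{equation}
The visible marginal of $e^{-G(\theta)}/\Tr[e^{-G(\theta)}]$ is then $\sigma_v(\theta)=\sum_xp_x(\theta)\sigma_v^x(\theta)$, where
\begin{equation}\label{eq:mixture}
\sigma_v^x(\theta)=\bigotimes_i\frac{e^{F_i(x)}}{\Tr[e^{F_i(x)}]},\qquad p_x(\theta)\propto e^{b\cdot x}\prod_i\Tr[e^{F_i(x)}].
\end{equation}
Averages over $p_x(\theta)$ are denoted by $\langle\cdot\rangle_\theta$. A machine is \emph{two-dimensional} if its units can be placed on $\mathbb Z^2$, with $O(1)$ units per point, so that adjacent units are at distance at most one.

Suppose that visible degrees are at most three, $\|\theta\|_\infty=O(1)$, and $\|\theta'-\theta\|_\infty\le\delta\le1$. Comparing the bounded $2\times2$ matrices $e^{F_i(x)}$ one at a time gives
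\begin{equation}\label{eq:perturb}
p_x(\theta')\sigma_v^x(\theta')\approx_{O(N\delta)}p_x(\theta)\sigma_v^x(\theta)\qquad\text{for all }x.
\end{equation}

\subsection{Estimates for matrix derivatives}

Recall the Fr\'echet derivative $D\ln(S)[M]=\int_0^\infty ds\,(S+sI)^{-1}M(S+sI)^{-1}$. It is a positive map that sends $S$ to $I$. For positive definite $A$ and $B$, define
\begin{equation}
\Delta(A,B)\coloneqq D\ln(A+B)[A-B].
\end{equation}
Then $\|\Delta(A,B)\|\le1$, and $\Delta$ is unchanged when $A$ and $B$ are scaled by a common factor. It equals $(A-B)(A+B)^{-1}$ if $A$ and $B$ commute. For an isometry $V$, the integral formula gives
\begin{equation}\label{eq:intertwine}
AV=VA',\quad BV=VB'\qquad\Longrightarrow\qquad\Delta(A,B)V=V\Delta(A',B').
\end{equation}

\begin{lem}[Stability]\label{lem:stability}
The function $\mathcal K(t)\coloneqq\ln(e^tA+e^{-t}B)$ satisfies $\mathcal K'(0)=\Delta(A,B)$ and $\|\mathcal K''(t)\|\le1$. If $A\approx_\eta A'$ and $B\approx_\eta B'$, then $\|\Delta(A,B)-\Delta(A',B')\|\le3\sqrt\eta$.
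\end{lem}

\begin{proof}
Set $S=e^tA+e^{-t}B$, $M=e^tA-e^{-t}B$, and $R_s=(S+sI)^{-1}$. Then
\begin{equation}
\mathcal K'=\int_0^\infty ds\,R_sMR_s,\qquad\mathcal K''=I-2\int_0^\infty ds\,R_sMR_sMR_s.
\end{equation}
Since $-S\le M\le S$, we have $0\le MR_sM\le MS^{-1}M\le S$. The last integral thus lies between $0$ and $I$, so that $\|\mathcal K''\|\le1$. The functions $\mathcal K$ for $(A,B)$ and $(A',B')$ differ by at most $\eta$ everywhere. By Taylor's theorem, their derivatives at zero differ by at most $2\eta/t+t$ for every $t>0$. Now take $t=\sqrt\eta$.
\end{proof}

For a hidden unit $c$, split the model state as $\sigma_v=\sigma_++\sigma_-$, and define
\begin{equation}
\sigma_\pm(\theta)\coloneqq\sum_{x:x_c=\pm1}p_x(\theta)\sigma_v^x(\theta),\qquad\Lambda_\pm\coloneqq D\ln(\sigma_v)[\sigma_\pm],\qquad\Delta_c(\theta)\coloneqq\Lambda_+-\Lambda_-.
\end{equation}
The pair $(\Lambda_+,\Lambda_-)$ is the twirled pretty good measurement of $x_c$ that appears in \cite[Section~4.3]{Wilde}. Increasing $b_c$ by $t$ makes the state proportional to $e^t\sigma_++e^{-t}\sigma_-$. Lemma~\ref{lem:stability} therefore recovers the gradient formula of \cite{Wilde} for a hidden bias, together with a smoothness bound:
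\begin{equation}\label{eq:grad}
\frac{\partial}{\partial b_c}D(\rho\|\sigma_v(\theta))=\langle x_c\rangle_\theta-\Tr[\rho\Delta_c(\theta)],\qquad\left|\frac{\partial^2}{\partial b_c^2}D(\rho\|\sigma_v(\theta))\right|\le2.
\end{equation}

The next lemma is a near-optimality bound of the type found in \cite{Barnum,Beigi}.

\begin{lem}\label{lem:pgm}
If $O$ is Hermitian and $O^2=I$, then
\begin{equation}
4\Tr[\sigma_+\Lambda_-]=4\Tr[\sigma_-\Lambda_+]\le1-\big(\Tr[O(\sigma_+-\sigma_-)]\big)^2.
\end{equation}
\end{lem}

\begin{proof}
The form $g(A,B)=\Tr[A\,D\ln(\sigma_v)[B]]$ is symmetric, and $g(\sigma_v,\sigma_v)=1$. So $M=\sigma_+-\sigma_-$ satisfies $g(M,M)=1-4g(\sigma_+,\sigma_-)$. In an eigenbasis of $\sigma_v$, we have $g(M,M)=\sum_{k,l}|M_{kl}|^2/L_{kl}$, where $L_{kl}$ is the logarithmic mean of the $k$th and $l$th eigenvalues. This is at most their arithmetic mean, so that $\sum_{k,l}|O_{kl}|^2L_{kl}\le\Tr[\sigma_vO^2]=1$. The Cauchy--Schwarz inequality gives $(\Tr[OM])^2\le g(M,M)$.
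\end{proof}

\section{Hardness of estimating the gradient}\label{sec:gradient}

This section constructs the hard machine. An instance of \textsc{Connectivity} consists of a 3-CNF formula $\varphi$ on $m$ variables and two satisfying assignments $z_0,z_1$. Set $\chi=+1$ if $z_0$ can be changed into $z_1$ one bit at a time while always satisfying $\varphi$, and $\chi=-1$ otherwise. Computing $\chi$ is $\PS$-complete \cite[Section~3.3]{Gopalan}.

\begin{thm}\label{thm:gradient}
From an instance of \textsc{Connectivity}, one can construct in polynomial time a two-dimensional machine with visible degrees at most three, a parameter vector $\theta^*$ with zero biases and $\|\theta^*\|_\infty=O(1)$, a hidden unit $c$, and a Clifford circuit preparing a pure state $\rho$, such that $p_x(\theta^*)$ is the uniform distribution and
\begin{equation}\label{eq:posterior}
\chi\Tr[\rho\Delta_c(\theta^*)]\ge\frac9{10}-o(1).
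\end{equation}
Consequently, whenever $\|\theta-\theta^*\|_\infty=o(1/N)$,
\begin{equation}\label{eq:gradgap}
\chi\,\frac{\partial}{\partial b_c}D(\rho\|\sigma_v(\theta))\le-\frac45.
\end{equation}
\end{thm}

In particular, $\theta^*$ can be rounded to a rational vector, and \textsc{Gradient} is $\PS$-hard with $\varepsilon=1/2$. The proof takes the next four subsections.

\subsection{A hard mixture of product states}

Fix an integer constant $r\ge2$; the value $r=2$ suffices until Section~\ref{sec:tsallis}. Let
\begin{equation}
\ell\coloneqq(r+1)m,\qquad\gamma\coloneqq2^{-(r+2)m},\qquad|\psi\rangle\coloneqq|z_0\rangle\otimes|+\rangle^{\otimes rm}.
\end{equation}
Consider the subgraph of the hypercube $\{0,1\}^m\times\{0,1\}^{rm}$ induced by the vertices $(z,0)$ with $\varphi(z)=1$ and all the vertices $(z_0,z')$. It is the solution graph of $\varphi$ with a large cube attached at $z_0$. Define
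\begin{equation}\label{eq:H}
H\coloneqq|z_1,0\rangle\langle z_1,0|+\frac12\sum_{\text{edges }\{u,u'\}}(|u\rangle-|u'\rangle)(\langle u|-\langle u'|),
\end{equation}
so that $0\le H\le(\ell+1)I$.

\begin{lem}\label{lem:graph}
If $\chi=+1$, then $|\psi\rangle$ lies in an invariant subspace of $H$ on which $H\ge2^{m-3}\gamma I$. If $\chi=-1$, then the projection of $|\psi\rangle$ onto $\ker H$ has squared norm at least $1-2^{-(r-1)m}$.
\end{lem}

\begin{proof}
The component of $(z_0,0)$ has at most $2^{rm}+2^m$ vertices. The vectors supported on it form an invariant subspace that contains $|\psi\rangle$. If $\chi=-1$, the constant vector on the component lies in $\ker H$, and its normalized squared overlap with $|\psi\rangle$ is at least $2^{rm}/(2^{rm}+2^m)$.

If $\chi=+1$, every vertex $u$ of the component is joined to $(z_1,0)$ by a simple path with fewer than $rm+2^m\le2^{m+1}$ edges. For $f$ in the subspace, write $f(u)$ as $f(z_1,0)$ plus the increments along this path. The Cauchy--Schwarz inequality gives $|f(u)|^2\le2^{m+2}\langle f|H|f\rangle$. Summing over $u$ gives $\|f\|^2\le2^{(r+1)m+3}\langle f|H|f\rangle$.
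\end{proof}

A \emph{label} is a pair $y=(y',y'')\in\{\pm1\}^2$. Define
\begin{equation}\label{eq:label}
P(y)\coloneqq\frac{y'+y''}2Z+\frac{y'-y''}2X\in\{\pm Z,\pm X\},\qquad\phi_\lambda(y)\coloneqq\frac{I+\lambda P(y)}2.
\end{equation}
For a string of labels, $\phi_\lambda$ denotes the tensor product. Each edge term in \eqref{eq:H} projects onto a product of one $|-\rangle$ state and $\ell-1$ computational basis states. Therefore
\begin{equation}
H=\sum_{y\in\mathcal Y_+}\phi_1(y),\qquad I=\sum_{y\in\mathcal Y_-}\phi_1(y),
\end{equation}
for sets $\mathcal Y_\pm$ of strings of $\ell$ labels whose membership is decidable in polynomial time.

\subsection{Suppressing thermal noise}

Bounded weights only produce the noisy states $\phi_\lambda$ with $\lambda$ bounded away from one, and this noise would erase the small eigenvalues of $H$. The remedy is to place the target in a code space, which acts as a postselection on the absence of detectable errors.

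\begin{lem}\label{lem:code}
For each $d\ge1$, there are an isometry $U_d\colon\mathbb C^2\to(\mathbb C^2)^{\otimes7^d}$, with a Clifford circuit of size $O(7^d)$, and four disjoint nonempty sets $C_d(y)$ of strings of $7^d$ labels, with membership decidable in polynomial time, such that for every $\lambda\in[3/5,1]$ and every label $y$,
\begin{equation}\label{eq:code}
\sum_{\tilde y\in C_d(y)}\phi_\lambda(\tilde y)\,U_d=\alpha_d\,U_d\,\phi_{\lambda_d}(y).
\end{equation}
Here $\alpha_d>0$ and $\lambda_d$ depend only on $d$ and $\lambda$, and $0\le1-\lambda_d\le2^{-3^d/2}$.
\end{lem}

\begin{proof}
Let $\mathcal C_0$ and $\mathcal C_1$ be the words of even and odd weight in the $[7,4]$ Hamming code. The first contains zero and seven words of weight four. The second contains seven words of weight three and one of weight seven. Let $U_1|k\rangle=8^{-1/2}\sum_{z\in\mathcal C_k}|z\rangle$ be the Steane encoding, which intertwines the Hadamard gate with its seventh tensor power \cite{Steane}.

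If $P(y)=(-1)^kZ$, let $C_1(y)$ consist of the label strings of the states $|z\rangle$ with $z\in\mathcal C_k$. Put $\omega=(1-\lambda)/(1+\lambda)$. The sum in \eqref{eq:code} is diagonal, and its entry at $z'$ is
\begin{equation}
\Big(\frac{1+\lambda}2\Big)^7\sum_{z\in\mathcal C_k}\omega^{|z\oplus z'|}=\Big(\frac{1+\lambda}2\Big)^7\times\begin{cases}1+7\omega^4,&z'\in\mathcal C_k,\\7\omega^3+\omega^7,&z'\in\mathcal C_{1-k}.\end{cases}
\end{equation}
This proves \eqref{eq:code} for $d=1$, with
\begin{equation}
\omega_1\coloneqq\frac{1-\lambda_1}{1+\lambda_1}=\frac{7\omega^3+\omega^7}{1+7\omega^4}\le7\omega^3.
\end{equation}
Conjugating by Hadamard gates gives the case $P(y)=\pm X$, with the same $\alpha_1$ and $\lambda_1$.

Now set $U_{d+1}=U_d^{\otimes7}U_1$, and let $C_{d+1}(y)$ be the union of $C_d(y_1)\times\dots\times C_d(y_7)$ over $(y_1,\dots,y_7)\in C_1(y)$. Then \eqref{eq:code} follows by induction, with $7\omega_{d+1}^2\le(7\omega_d^2)^3$. Since $7\omega^2\le7/16$, we conclude that $1-\lambda_d\le2\omega_d\le2^{-3^d/2}$.
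\end{proof}

Take the least $d$ with $3^d\ge2(r+3)m$, and put $n=7^d\ell$ and $U=U_d^{\otimes\ell}$. Let $\mathsf C$ be a polynomial-size Boolean circuit whose input is a sign $s$, a string $\tilde y$ of $n$ labels, and $(r+2)m$ padding bits. It accepts exactly when both of the following hold:
\begin{enumerate}
\item $\tilde y\in C_d(y_1)\times\dots\times C_d(y_\ell)$ for some $y\in\mathcal Y_s$;
\item $s=+1$, or all padding bits are zero.
\end{enumerate}
Let $A_\pm$ be the sum of $\phi_\lambda(\tilde y)$ over the accepted inputs with $s=\pm1$. By Lemma~\ref{lem:code},
\begin{equation}\label{eq:A}
A_+U=\alpha_d^\ell\gamma^{-1}U\tilde H,\qquad A_-U=\alpha_d^\ell U,\qquad\tilde H\coloneqq\sum_{y\in\mathcal Y_+}\phi_{\lambda_d}(y).
\end{equation}
The operator $\tilde H\ge0$ is obtained from $H$ by depolarizing each qubit with probability $1-\lambda_d\le2^{-m}\gamma$. Hence
\begin{equation}\label{eq:Htilde}
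\|\tilde H-H\|\le2\ell(1-\lambda_d)\|H\|=o(\gamma).
\end{equation}

\subsection{Embedding in two dimensions}

The next step replaces the exact constraints of $\mathsf C$ by a classical Ising model at a constant temperature.

\begin{lem}\label{lem:ising}
One can construct in polynomial time an Ising distribution
\begin{equation}\label{eq:ising}
\pi(\xi)\propto\exp\Big(\sum_{\{j,k\}}K_{jk}\xi_j\xi_k+\sum_jh_j\xi_j\Big),
\end{equation}
with two spins at each point of a square in $\mathbb Z^2$, couplings of range at most one, and coefficients bounded by an absolute constant, that has the following property. There are a marked spin $\xi_c$ and $n$ marked points, whose spin pairs form a label string $y(\xi)$, such that
\begin{equation}\label{eq:W}
W_\pm\coloneqq\sum_{\xi:\xi_c=\pm1}\pi(\xi)\,\phi_{\tanh1}(y(\xi))\ \approx_{o(1)}\ C\Big(\frac{1\pm\nu}2A_++\frac{1\mp\nu}2A_-\Big)
\end{equation}
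for some $C>0$, $\nu\in[9/10,1]$, and $\lambda\in[3/5,4/5]$.
\end{lem}

\begin{proof}
See Appendix~\ref{app:ising}.
\end{proof}

\subsection{Realization by a restricted machine}

In a classical restricted machine, clamping the visible units makes the hidden units independent. A transverse field on a visible qubit changes this. It lets the hidden units be independent in the model and yet follow \eqref{eq:ising} on the subspace containing the target.

\begin{lem}\label{lem:gadget}
One can construct in polynomial time a two-dimensional machine with visible degrees at most three, zero biases, and $O(1)$ weights, whose hidden units include the spins $\xi$ and are uniformly distributed. Its visible units are $n$ data qubits and some auxiliary qubits. For some $C'>0$ and all vectors $|f\rangle$ of the data qubits,
\begin{equation}\label{eq:block}
\sigma_\pm\big(|f\rangle\otimes|0\cdots0\rangle\big)=C'\,\big(W_\pm|f\rangle\big)\otimes|0\cdots0\rangle.
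\end{equation}
\end{lem}

\begin{proof}
Give the $i$th data qubit the field $P(y_i(\xi))$, which is linear in two hidden units. Its exponential is $2\cosh(1)\,\phi_{\tanh1}(y_i(\xi))$, whose trace is constant.

For each pair with $K_{jk}\ne0$, let $\varsigma$ be the sign of $K_{jk}$ and put $u_\pm=(\xi_j\pm\varsigma\xi_k)/2$. Exactly one of $u_+$ and $u_-$ is nonzero. Add a hidden unit $x_{jk}$ and two auxiliary qubits with fields
\begin{equation}
F=g\,u_+Z+x_{jk}X,\qquad F'=g'u_-Z.
\end{equation}
Let $\varrho=\sqrt{1+g^2}$, and choose $g'$ so that $\cosh g'=\cosh\varrho/\cosh1$. Then $\Tr[e^F]\Tr[e^{F'}]=4\cosh\varrho$ for every hidden configuration.

The average of $e^F$ over $x_{jk}=\pm1$ is diagonal. Its eigenvalue on $|0\rangle$ is $e(u_+)$, where
\begin{equation}
e(0)=\cosh1,\qquad e(\pm1)=\cosh\varrho\pm\frac g\varrho\sinh\varrho.
\end{equation}
Write $\ln e(u_+)$ as a quadratic polynomial in $u_+$, and use $u_+^2=(1+\varsigma\xi_j\xi_k)/2$. The coefficient of $\varsigma\xi_j\xi_k$ is
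\begin{equation}
\frac14\ln\frac{e(1)e(-1)}{e(0)^2}=\frac14\ln\frac{1+\varrho^{-2}\sinh^2\varrho}{1+\sinh^21}.
\end{equation}
This increases from $0$ to $\infty$ for $\varrho\in[1,\infty)$, so bisection finds $g=O(1)$ for which it equals $|K_{jk}|$. The other terms of $\ln e(u_+)$ are affine in $\xi$, as is the logarithm of the eigenvalue of $e^{F'}$ on $|0\rangle$.

Finally, give each spin one more auxiliary qubit with field $g_j\xi_jZ$. Choose $g_j=O(1)$ so that the total coefficient of $\xi_j$ in the logarithms of all these eigenvalues is $h_j$. The exponential of this field also has a constant trace.

The product of all traces is independent of the hidden configuration, so $p_x$ is uniform by \eqref{eq:mixture}. After summing over the units $x_{jk}$, the vector $|0\cdots0\rangle$ is an eigenvector of the auxiliary factor, with eigenvalue proportional to $\pi(\xi)$. This gives \eqref{eq:block}.
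\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gradient}]
Take the machine of Lemma~\ref{lem:gadget}, and let $\rho$ be the state $U|\psi\rangle\otimes|0\cdots0\rangle$. Then
\begin{align}
\Tr[\rho\Delta_c(\theta^*)]&\overset{(a)}=\langle\psi|U^\dag\Delta(W_+,W_-)U|\psi\rangle\\
&\overset{(b)}=\nu\,\langle\psi|(\tilde H-\gamma I)(\tilde H+\gamma I)^{-1}|\psi\rangle+o(1)\\
&\overset{(c)}=\nu\big(1-2\gamma\langle\psi|(H+\gamma I)^{-1}|\psi\rangle\big)+o(1)\\
&\overset{(d)}=\nu\chi+o(1).
\end{align}
Step $(a)$ uses \eqref{eq:block} and \eqref{eq:intertwine}. Step $(b)$ uses \eqref{eq:W} and Lemma~\ref{lem:stability}, followed by \eqref{eq:A} and \eqref{eq:intertwine}. Step $(c)$ uses \eqref{eq:Htilde} and the resolvent identity, and step $(d)$ is Lemma~\ref{lem:graph}. This proves \eqref{eq:posterior}. If $\|\theta-\theta^*\|_\infty=o(1/N)$, then \eqref{eq:perturb} and Lemma~\ref{lem:stability} give $\langle x_c\rangle_\theta=o(1)$ and $\|\Delta_c(\theta)-\Delta_c(\theta^*)\|=o(1)$. Now \eqref{eq:gradgap} follows from \eqref{eq:grad}.
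\end{proof}

\subsection{Application to the loss and to modular flow}

\begin{cor}
For two-dimensional machines with bounded parameters, estimating $D(\rho\|\sigma_v(\theta))$ to within $N^{1-a}$ is $\PS$-hard under Turing reductions, for every constant $a>0$. Unless $\mathsf{BQP}=\PS$, no polynomial-time quantum algorithm implements the controlled modular flow $\sigma_v(\theta)^{it}$ of these machines, for $|t|\le1$, to arbitrary inverse-polynomial error.
\end{cor}

\begin{proof}
By \eqref{eq:grad} and \eqref{eq:gradgap}, changing $b_c$ from $0$ to $1/2$ changes the loss by at least $2/5-1/4$, with sign $-\chi$. Two estimates with error $1/20$ thus reveal $\chi$. Taking $k$ disjoint copies multiplies the loss by $k$, and $k/20\ge(kN)^{1-a}$ for a polynomially large $k$. For the second claim, $\|\ln\sigma_v\|=O(N)$ and $\rho$ is pure, so that $\operatorname{Im}\Tr[\rho\sigma_v^{it}]=-tD(\rho\|\sigma_v)+O(|t|^3N^3)$. A Hadamard test with $t=N^{-2}$ would then estimate the loss to within $o(1)$.
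\end{proof}

\section{Complexity of training}\label{sec:training}

Theorem~\ref{thm:gradient} does not by itself show that training is hard, because an algorithm might avoid $\theta^*$ or avoid gradients. In this section, I choose the target so that every good fit is close to $\theta^*$, and so that its small displacement from $\theta^*$ records $\chi$.

Let us enlarge the machine of Theorem~\ref{thm:gradient}. A \emph{witness} of a hidden unit $j$ is a new visible qubit adjacent only to $j$, with field $x_jZ$ at $\theta^*$. Give each hidden unit four witnesses, except that $c$ receives an even number $\Theta(\ln N)$ of them. From now on, $N$ counts the units of the enlarged machine. By Hoeffding's inequality, the constant can be chosen so that, at $\theta^*$, the majority of the $Z$ outcomes of the witnesses of $c$ differs from $x_c$ with probability at most $N^{-8}$, with ties broken arbitrarily.

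Group the witnesses of each unit into pairs, and extend $\rho$ by the state $|01\rangle$ on each pair. The trace of $e^{x_jZ}$ is constant, so $p_x(\theta^*)$ remains uniform. Also, $(e^{x_jZ}\otimes e^{x_jZ})|01\rangle=|01\rangle$, so \eqref{eq:posterior} remains true by \eqref{eq:intertwine}. The training target is
\begin{equation}
\bar\rho\coloneqq(1-\varepsilon)\tau+\varepsilon\rho,\qquad\tau\coloneqq\sigma_v(\theta^*),\qquad\varepsilon\coloneqq N^{-7}.
\end{equation}
The model nearly fits it. Indeed, convexity and $\|\ln\tau\|=O(N)$ give
\begin{equation}\label{eq:fit}
D(\bar\rho\|\tau)\le\varepsilon D(\rho\|\tau)=O(N^{-6}).
\end{equation}

\subsection{Identifying the parameters}

To \emph{flip} a hidden unit means to negate its bias and all of its weights. This leaves $\sigma_v(\theta)$ unchanged.

\begin{lem}\label{lem:identify}
Let $\theta$ be any real parameter vector with $\|\sigma_v(\theta)-\tau\|_1\le\delta$, where $\delta$ is smaller than an absolute constant. After flipping some hidden units, $\|\theta-\theta^*\|_\infty=O(N\delta)$.
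\end{lem}

\begin{proof}
Fix a hidden unit $j$, put $\bar x=\langle x_j\rangle_\theta$, and measure $Z$ on three of its witnesses. Given $x$, the outcomes are independent, with means of the form $\alpha_k+\beta_kx_j$ for $k=1,2,3$. Their centered moments are therefore
\begin{equation}
M_{kl}=\beta_k\beta_l(1-\bar x^2)\quad(k\ne l),\qquad M_{123}=-2\beta_1\beta_2\beta_3\,\bar x(1-\bar x^2).
\end{equation}
Comparison with $\tau$ shows that the three means and $M_{123}$ are $O(\delta)$, and that $M_{kl}=\tanh^21+O(\delta)$. The identities
\begin{equation}
\frac{4\bar x^2}{1-\bar x^2}=\frac{M_{123}^2}{M_{12}M_{13}M_{23}},\qquad\beta_1^2(1-\bar x^2)=\frac{M_{12}M_{13}}{M_{23}}
\end{equation}
then give $\bar x=O(\delta)$ and $|\beta_1|=\tanh1+O(\delta)$. Flip $j$ if $\beta_1<0$. It follows that $\beta_k=\tanh1+O(\delta)$ and $\alpha_k=O(\delta)$ for all three witnesses. The observable $(Z-\alpha_kI)/\beta_k$ on the $k$th witness has conditional mean $x_j$, and it is within $O(\delta)$ of its counterpart for $\theta^*$.

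Now fix a visible qubit $i$, with neighbor set $S$ and conditional state $\sigma_i^x$, which depends only on $x_S$. For each $j\in S$, let $\hat x_j$ be one such observable on a witness other than $i$. For $T\subseteq S$ and $P\in\{I,X,Y,Z\}$,
\begin{equation}
\Big\langle\Tr[P\sigma_i^x]\prod_{j\in T}x_j\Big\rangle_\theta=\Tr\Big[\sigma_v(\theta)\,P_i\prod_{j\in T}\hat x_j\Big].
\end{equation}
The right side is within $O(\delta)$ of its value at $\theta^*$. Since $|S|\le3$, Fourier inversion shows that $\Pr_\theta[x_S]\,\sigma_i^x(\theta)$ is within $O(\delta)$ of $2^{-|S|}\sigma_i^x(\theta^*)$. After normalizing, $\sigma_i^x(\theta)=\sigma_i^x(\theta^*)+O(\delta)$. The eigenvalues of $\sigma_i^x(\theta^*)$ are bounded below by a constant, and $F_i(x)$ is the traceless part of $\ln\sigma_i^x$. So the fields, and hence all entries of $a$ and $w$, are within $O(\delta)$ of those of $\theta^*$.

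Finally, \eqref{eq:mixture} now reads $p_x(\theta)\propto e^{b\cdot x+O(N\delta)}$, uniformly in $x$. Thus $b_j=\artanh\langle x_j\rangle_\theta+O(N\delta)=O(N\delta)$.
\end{proof}

\subsection{Hardness of local and global training}

\begin{thm}\label{thm:training}
The sign $\chi$ can be computed in deterministic polynomial time from any $\theta$ that satisfies
\begin{equation}\label{eq:trained}
D(\bar\rho\|\sigma_v(\theta))\le N^{-5},\qquad\left|\frac\partial{\partial b_c}D(\bar\rho\|\sigma_v(\theta))\right|\le\frac\varepsilon5.
\end{equation}
Consequently, \textsc{Local Training} and \textsc{Global Training} are $\PS$-hard. For the latter, this holds for any $w_{\max}$ above an absolute constant, including $w_{\max}=\infty$, and with additive error $N^{1-a}$ for any constant $a>0$.
\end{thm}

\begin{proof}
By Pinsker's inequality, $\|\sigma_v(\theta)-\tau\|_1=O(N^{-5/2})$. By Lemma~\ref{lem:identify}, $\|\theta-\theta^*\|_\infty=O(N^{-3/2})$ after some flips. These flips can be read off from the signs of the witness weights, and they preserve \eqref{eq:trained}, so let us perform them. By \eqref{eq:perturb},
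\begin{equation}\label{eq:close}
p_x(\theta)\sigma_v^x(\theta)\approx_\eta p_x(\theta^*)\sigma_v^x(\theta^*),\qquad\eta=O(N^{-1/2}).
\end{equation}
The gradient formula \eqref{eq:grad} gives
\begin{equation}\label{eq:decode}
\langle x_c\rangle_\theta=\frac\partial{\partial b_c}D(\bar\rho\|\sigma_v(\theta))+(1-\varepsilon)\Tr[\tau\Delta_c(\theta)]+\varepsilon\Tr[\rho\Delta_c(\theta)].
\end{equation}
For the last term, \eqref{eq:posterior}, \eqref{eq:close}, and Lemma~\ref{lem:stability} imply $\chi\Tr[\rho\Delta_c(\theta)]\ge4/5$.

For the middle term, let $\tau_\pm=\sigma_\pm(\theta^*)$, and let $\sigma_\pm$ and $\Lambda_\pm$ refer to $\theta$. Since $\Tr[\tau_\pm]=1/2$ and $\Lambda_++\Lambda_-=I$,
\begin{equation}
\Tr[\tau\Delta_c(\theta)]=2\Tr[\tau_-\Lambda_+]-2\Tr[\tau_+\Lambda_-].
\end{equation}
Let $O$ be the $\pm1$-valued majority of the witnesses of $c$. By \eqref{eq:close}, we have $\tau_\pm\le2\sigma_\pm$ and $\Tr[O(\sigma_+-\sigma_-)]\ge1-4N^{-8}$. Lemma~\ref{lem:pgm} then gives $0\le\Tr[\tau_\pm\Lambda_\mp]\le4N^{-8}$. The middle term of \eqref{eq:decode} is thus $o(\varepsilon)$, and
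\begin{equation}
\chi\langle x_c\rangle_\theta\ge\frac45\varepsilon-\frac15\varepsilon-o(\varepsilon)\ge\frac\varepsilon2.
\end{equation}

It remains to compute $\langle x_c\rangle_\theta$. By \eqref{eq:mixture}, $p_x(\theta)\propto e^{f(x)}$ for an explicit multilinear polynomial $f$ of degree at most three with no constant term. By \eqref{eq:close}, $|f|\le2\eta$. Hence $\langle x_c\rangle_\theta=\E[x_ce^f]/\E[e^f]$, with uniform averages, and truncating $e^f$ at order $15$ makes an error $O(\eta^{16})=O(N^{-8})$. The truncated averages are computable in polynomial time. This proves the first claim.

The state $\bar\rho$ is prepared to trace distance $2^{-N}$ by a polynomial-size circuit over a fixed universal gate set. This error changes \eqref{eq:fit} by $O(N2^{-N})$, by continuity of the entropy, and it changes the derivative in \eqref{eq:grad} by $O(2^{-N})$ for every $\theta$. The argument therefore applies to the state actually prepared.

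For \textsc{Local Training}, use accuracy $\varepsilon/5$, and let $\theta_0$ be $\theta^*$ rounded to $N$ binary places. Every solution satisfies \eqref{eq:trained}, by \eqref{eq:fit} and \eqref{eq:perturb}.

For \textsc{Global Training}, suppose that $w_{\max}\ge\|\theta^*\|_\infty+1\ge2$ and that $\theta$ is within $\varepsilon^2/100$ of optimal. The first condition in \eqref{eq:trained} follows from \eqref{eq:fit}, and it implies $b_c=o(1)$ as above. Let $g\in[-2,2]$ be the derivative with respect to $b_c$. The step $b_c\to b_c-g/2$ is feasible, and it lowers the loss by at least $g^2/4$ by \eqref{eq:grad}. Hence $|g|\le\varepsilon/5$, which is the second condition.

Finally, take $k$ disjoint copies of the graph, with target $\bar\rho^{\otimes k}$. The loss is a sum over copies. If it is within $k\varepsilon^2/300$ of optimal, then at least two thirds of the copies are within $\varepsilon^2/100$ of optimal, and a majority vote recovers $\chi$. For $k=N^{\lceil16/a\rceil}$, this tolerance exceeds $(kN)^{1-a}$, where $kN$ is the total number of units.
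\end{proof}

\subsection{Upper bounds on space and on the number of copies}

\begin{thm}\label{thm:upper}
All three problems are solvable in polynomial space. Moreover, if $\rho$ is unknown and runtime is unrestricted, then \textsc{Global Training} is solvable with probability $2/3$ from $\operatorname{poly}(N,w_{\max},1/\varepsilon)$ copies of $\rho$.
\end{thm}

\begin{proof}
Consider matrices of exponential dimension and at most exponential norm whose entries can be computed to $k$ digits in space polynomial in $k$ and the input length. This class is closed under products, exponentially long sums, and partial traces. By repeated squaring, it is also closed under exponentially high powers of contractions. It contains $\rho$, and by the Taylor series of the exponential it contains $\sigma_v(\theta)$.

We may take $\kappa=2^Ne^{2\|G(\theta)\|}$. Truncating $\ln\sigma_v=-\sum_{j\ge1}(I-\sigma_v)^j/j$ after $J$ terms makes an error of at most $\kappa e^{-J/\kappa}$. Thus $-\Tr[\rho\ln\sigma_v(\theta)]$, which differs from $D(\theta)$ by a constant, is computable to exponential precision in polynomial space. Its first and second derivatives are bounded by $\operatorname{poly}(N)\kappa^2$. So a finite difference with an exponentially small step solves \textsc{Gradient}, and a search over an exponentially fine grid solves \textsc{Global Training}.

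For \textsc{Local Training}, let $D_0\ge1$ be a polynomial upper bound on $D(\theta_0)$. A minimizer of $D(\theta)+\frac{\varepsilon^2}{16D_0}\|\theta-\theta_0\|_2^2$ satisfies
\begin{equation}
D(\theta)\le D(\theta_0),\qquad\|\theta-\theta_0\|_2\le4D_0/\varepsilon,\qquad\|\nabla D(\theta)\|_2\le\varepsilon/2.
\end{equation}
A grid search in this ball therefore finds a solution.

For the last claim, shadow tomography estimates $M$ observables with spectrum in $[0,1]$, on $N$ qubits, to within $\varepsilon'$ from $\operatorname{poly}(N,\ln M,1/\varepsilon')$ copies \cite{Aaronson}. Choose $\kappa$ valid on the whole box, and apply this to the observables $-\ln\sigma_v(\theta)/\ln\kappa$ for $\theta$ in the grid, with $\varepsilon'=\varepsilon/(4\ln\kappa)$. Both $\ln M$ and $\ln\kappa$ are polynomial.
\end{proof}

The same proof applies when the hidden units are qubits and $G(\theta)$ is any linear combination of polynomially many Pauli strings. Theorem~\ref{thm:main} therefore also holds for fully quantum Boltzmann machines.

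\section{Extension to Petz--Tsallis relative entropies}\label{sec:tsallis}

The other objective functions considered in \cite{Wilde} are
\begin{equation}
D_q(\rho\|\sigma)\coloneqq\frac{\Tr[\rho^q\sigma^{1-q}]-1}{q-1},\qquad q\in(0,1)\cup(1,2].
\end{equation}
Their gradients can be exponentially large or small, so the natural question is whether one can find the direction in which a parameter should move.

\begin{thm}
Fix $q\in(0,1)\cup(1,2]$, and carry out the construction of Theorem~\ref{thm:gradient} with $r\ge\max\{2,3/q\}$. Then $\frac\partial{\partial b_c}D_q(\rho\|\sigma_v(\theta))$ has sign $-\chi$ whenever $\|\theta-\theta^*\|_\infty=o(1/N)$. Determining this sign is thus $\PS$-hard.
\end{thm}

\begin{proof}
Vary $b_c$ alone, and parametrize it by $z=\langle x_c\rangle$, which is increasing in $b_c$. The state $\sigma_v$ is affine in $z$, and the given $\theta$ corresponds to some $z_*=o(1)$. Since $t\mapsto t^{1-q}/(q-1)$ is operator convex, $D_q$ is convex in $z$.

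For $|z|\le1/2$, \eqref{eq:perturb} gives $\sigma_v\approx_{o(1)}(1+z)\sigma_+(\theta^*)+(1-z)\sigma_-(\theta^*)$. The function $t\mapsto t^{1-q}$ preserves or reverses operator order, and $\rho^q=\rho$. By \eqref{eq:block}, \eqref{eq:W}, \eqref{eq:A}, and \eqref{eq:Htilde},
\begin{equation}
Q(z)\coloneqq\Tr[\rho\sigma_v^{1-q}]=(1+o(1))\,C''\,\langle\psi|\big[(1+z\nu)H+(1-z\nu)\gamma I\big]^{1-q}|\psi\rangle,
\end{equation}
with $C''>0$ independent of $z$.

Now apply Lemma~\ref{lem:graph}. If $\chi=+1$, the term containing $\gamma$ is negligible. If $\chi=-1$, the component of $|\psi\rangle$ orthogonal to $\ker H$ is negligible. For $q>1$, this is because $t^{1-q}$ is decreasing. For $q<1$, it is because this component contributes $O(\ell2^{-(r-1)m})=o(\gamma^{1-q})$, given that $q(r+2)>3$. In all cases,
\begin{equation}
Q(z)/Q(z_*)=(1+\chi z\nu)^{1-q}+o(1).
\end{equation}
Thus $D_q$ is strictly smaller at $z=\chi/2$ than at $z_*$. By convexity, its derivative at $z_*$ has sign $-\chi$.
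\end{proof}

\section{Conclusion}\label{sec:conclusion}

This paper determines the worst-case complexity of quantum state learning with hidden units. Estimating the gradient (Theorem~\ref{thm:gradient}) and training (Theorem~\ref{thm:training}) are $\PS$-complete, even though the hard thermal states are easy to prepare and polynomially many copies of the target suffice. The dependence on $\kappa$ in \cite{Wilde} thus cannot be made polylogarithmic by any method, under standard complexity assumptions.

Several questions remain, and they indicate where efficient training might still be found. The weights in my construction are bounded by a constant that is not small, so the results do not cover high temperatures. The targets are entangled, and they are close to the model without belonging to it, so classical and exactly realizable targets are not covered either. The initial point for local training is chosen by the reduction, and the theorems say nothing about heuristics on typical data. Lastly, the training instances have one hidden unit of logarithmic degree in each copy, and I do not know whether it can be avoided.

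{\footnotesize
\begin{thebibliography}{99}
\bibitem{Aaronson} S.~Aaronson. Shadow tomography of quantum states. \emph{Proc.\ STOC}, 2018.
\bibitem{Ackley} D.~H. Ackley, G.~E. Hinton, and T.~J. Sejnowski. A learning algorithm for Boltzmann machines. \emph{Cognitive Science} 9, 147, 1985.
\bibitem{Adleman} L.~M. Adleman, J.~DeMarrais, and M.-D.~A. Huang. Quantum computability. \emph{SIAM J. Comput.} 26, 1524, 1997.
\bibitem{Allman} E.~S. Allman, C.~Matias, and J.~A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. \emph{Ann. Statist.} 37, 3099, 2009.
\bibitem{Amin} M.~H. Amin, E.~Andriyash, J.~Rolfe, B.~Kulchytskyy, and R.~Melko. Quantum Boltzmann machine. \emph{Phys. Rev. X} 8, 021050, 2018.
\bibitem{Barnum} H.~Barnum and E.~Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. \emph{J. Math. Phys.} 43, 2097, 2002.
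\bibitem{Beigi} S.~Beigi and M.~Tomamichel. Lower bounds on error exponents via a new quantum decoder. arXiv:2310.09014.
\bibitem{Braunstein} S.~L. Braunstein, S.~Ghosh, and S.~Severini. The Laplacian of a graph as a density matrix. \emph{Ann. Comb.} 10, 291, 2006.
\bibitem{Choi} V.~Choi. Minor-embedding in adiabatic quantum computation: II. Minor-universal graph design. \emph{Quantum Inf. Process.} 10, 343, 2011.
\bibitem{Coopmans} L.~Coopmans and M.~Benedetti. On the sample complexity of quantum Boltzmann machine learning. arXiv:2306.14969.
\bibitem{Demidik} M.~Demidik \emph{et al.} Expressive equivalence of classical and quantum restricted Boltzmann machines. arXiv:2502.17562.
\bibitem{Fefferman} B.~Fefferman and C.~Y.-Y. Lin. A complete characterization of unitary quantum space. \emph{Proc.\ ITCS}, 2018.
\bibitem{Georgii} H.-O. Georgii. \emph{Gibbs Measures and Phase Transitions}. De Gruyter, second edition, 2011.
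\bibitem{Gilyen} A.~Gily\'en, S.~Lloyd, I.~Marvian, Y.~Quek, and M.~M. Wilde. Quantum algorithm for Petz recovery channels and pretty good measurements. \emph{Phys. Rev. Lett.} 128, 220502, 2022.
\bibitem{Gopalan} P.~Gopalan, P.~G. Kolaitis, E.~Maneva, and C.~H. Papadimitriou. The connectivity of Boolean satisfiability: computational and structural dichotomies. \emph{SIAM J. Comput.} 38, 2330, 2009. arXiv:cs/0609072.
\bibitem{Grimmett} G.~Grimmett. \emph{The Random-Cluster Model}. Springer, 2006.
\bibitem{Grover} L.~Grover and T.~Rudolph. Creating superpositions that correspond to efficiently integrable probability distributions. arXiv:quant-ph/0208112.
\bibitem{Hinton} G.~E. Hinton. Training products of experts by minimizing contrastive divergence. \emph{Neural Comput.} 14, 1771, 2002.
\bibitem{Kieferova} M.~Kieferov\'a and N.~Wiebe. Tomography and generative training with quantum Boltzmann machines. \emph{Phys. Rev. A} 96, 062327, 2017. arXiv:1612.05204.
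\bibitem{Knill} E.~Knill. Quantum computing with realistically noisy devices. \emph{Nature} 434, 39, 2005.
\bibitem{Kulske} C.~K\"ulske. Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures. \emph{Commun. Math. Phys.} 239, 29, 2003.
\bibitem{Lim} I.~T. Lim and I.~H. Kim. A quantum algorithm for modular flow. arXiv:2508.16826.
\bibitem{Long} P.~M. Long and R.~A. Servedio. Restricted Boltzmann machines are hard to approximately evaluate or simulate. \emph{Proc.\ ICML}, 2010.
\bibitem{Lorenz} R.~Lorenz, E.~Brunner, and M.~Benedetti. Towards unsupervised representation learning for quantum data: quantum models with inference and generation. arXiv:2609.00372.
\bibitem{Steane} A.~M. Steane. Error correcting codes in quantum theory. \emph{Phys. Rev. Lett.} 77, 793, 1996.
\bibitem{Wiebe} N.~Wiebe and L.~Wossnig. Generative training of quantum Boltzmann machines with hidden units. arXiv:1905.09902.
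\bibitem{Wilde} M.~M. Wilde. Fundamentals of quantum Boltzmann machine learning with visible and hidden units. arXiv:2512.19819.
\end{thebibliography}}

\appendix

\section{Proof of Lemma~\ref{lem:ising}}\label{app:ising}

Each wire of the circuit $\mathsf C$ is stored in the phase of a low-temperature ferromagnet. Different ferromagnets interact through many weak couplings, so that thermal fluctuations average out and all accepted inputs receive nearly equal weight.

\subsection{A single ferromagnet}

Distances and diameters below are in the $\ell_\infty$ metric. I use the following standard facts.
\begin{enumerate}
\item \emph{Edwards--Sokal coupling} \cite[Section~1.4]{Grimmett}. On a finite graph, sample the Ising model with weight $\exp(K\sum_{t\sim t'}\xi_t\xi_{t'})$, and open each edge whose endpoints agree independently with probability $p=1-e^{-2K}$. The result is the random-cluster model with parameter $p$ and cluster weight two. Conversely, giving its clusters independent uniform signs yields the Ising model.
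\item \emph{Planar duality} \cite[Section~6.1]{Grimmett}. On a planar graph, the duals of the closed edges form the random-cluster model on the dual graph, with parameter $p^*=2(1-p)/(2-p)$.
\item \emph{High-temperature estimates}. Suppose that the Dobrushin interdependence matrix of a random field has row and column sums at most $1/2$. Let $\delta_k$ bound the change of a function $f$ when coordinate $k$ is changed. Then $\Pr[|f-\E f|\ge s]\le2\exp(-\Omega(s^2/\sum_k\delta_k^2))$ \cite{Kulske}. For a nearest-neighbor field, changing the boundary condition at distance at least $R$ from the coordinates of $f$ changes $\E f$ by $O(2^{-R})\sum_k\delta_k$ \cite[Chapter~8]{Georgii}.
\end{enumerate}

\begin{lem}\label{lem:strip}
There is an absolute constant $K_0$ such that, for every large integer $R$, there is $\mu\in[9/10,1]$ with the following property. On every rectangle with $T$ points and at least $R$ rows and columns, there is a random configuration $\zeta\in\{\pm1\}^T$ such that:
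\begin{enumerate}
\item[(a)] If $u$ is an independent uniform sign, then $u\zeta$ is within total variation distance $4Te^{-R}$ of the Ising model with coupling $K_0$ and free boundary.
\item[(b)] If $t$ is at distance at least $3R$ from the boundary, then $\E\zeta_t\ge9/10$ and $|\E\zeta_t-\mu|\le1/R$.
\item[(c)] For every set $S$ of points and all coefficients $f_t\in[-1,1]$,
\begin{equation}
\Pr\Big[\Big|\sum_{t\in S}f_t(\zeta_t-\E\zeta_t)\Big|\ge\frac{|S|}R\Big]\le2e^{-\Omega(|S|/R^6)}.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Take $K_0$ large, so that $p^*$ is a sufficiently small constant. By Facts 1 and 2, the random-cluster model on the rectangle can be sampled as follows. Sample Ising spins on the faces with the small coupling $K^*$ given by $p^*=1-e^{-2K^*}$. By symmetry, we may fix the spin of the outer face to $+1$. Toss a coin with heads probability $p^*$ for each edge, and close the edge if its coin shows heads and its two faces agree. Also attach an independent uniform sign to each point. The face spins, coins, and signs form a field to which Fact 3 applies, since its row and column sums are at most $4K^*$.

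Call a cluster \emph{large} if its diameter is at least $R$. Set $\zeta_t=1$ if the cluster of $t$ is large. Otherwise, let $\zeta_t$ be the sign attached to the lexicographically first point of that cluster. Then $\zeta_t$ depends only on the coordinates within distance $R+1$ of $t$.

For (c), the sum has $\max_k\delta_k=O(R^2)$ and $\sum_k\delta_k=O(R^2|S|)$, so Fact 3 gives the bound.

For (b), $\E\zeta_t$ is the probability that the cluster of $t$ is large. Let $\mu$ be the corresponding probability on $\mathbb Z^2$. By Fact 3, the two differ by $O(R^22^{-R})$. In either setting, a cluster at $t$ that is not large is surrounded by a dual cycle whose coins all show heads. This has probability at most $\sum_{k\ge4}k(3p^*)^k\le1/10$.

For (a), if there is at most one large cluster, then $u\zeta$ gives the clusters independent uniform signs. It therefore suffices to bound the probability of two large clusters. In that event, delete the first cluster and take the connected component of the remaining rectangle that contains the second. This component and its complement are both connected, and all edges between them are closed. These edges form a minimal cut, so their duals form a simple cycle.

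This cut has at least $R$ edges. Otherwise, some row and some column contain no cut edge. Since rows meet columns, all uncut rows and columns then lie on one side. The other side contains a large cluster, which meets at least $R$ rows or at least $R$ columns. Each of these contains a cut edge, a contradiction.

The cycle visits the outer face at most once. So there is a sequence of $R$ distinct dual edges, consecutive ones meeting in bounded faces, whose coins all show heads. The probability of this is at most $4T(3p^*)^R\le4Te^{-R}$.
\end{proof}

\subsection{Coupling the ferromagnets}

Write $\mathsf C$ with AND and NOT gates, and assign a bit to each wire. Sum the penalty $ab-2(a+b)z+3z$ for each gate $z=a\wedge b$, the penalty $(a+z-1)^2$ for each gate $z=\neg a$, and the penalty $1-z$ for the output wire. The zeros of this quadratic function correspond one-to-one to the accepted inputs, and its other values are at least one.

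Pass to signs $u_2,\dots,u_M$, and introduce a reference sign $u_1$. For $u_1=1$, the function equals a constant plus $\sum_{i<j}\Gamma_{ij}u_iu_j$. Set $Q=1+\sum_{i<j}|\Gamma_{ij}|$, $\Gamma_{ii}=-Q$, and $\Gamma_{ij}=0$ for $i>j$. Note that $M\ge n\ge m$. Choose the polynomially large parameters
\begin{equation}
\beta=10M,\qquad E_{\max}=Q+\sum_{i,j}|\Gamma_{ij}|,\qquad R=\lceil\beta E_{\max}\rceil^2,\qquad L=R^4.
\end{equation}
With $\mu$ from Lemma~\ref{lem:strip}, define for $u,u'\in\{\pm1\}^M$
\begin{equation}
\mathcal E(u,u')\coloneqq\mu^2\sum_{i,j}\Gamma_{ij}u_iu'_j-\mu Qu_1.
\end{equation}
Violating $u=u'$ or $u_1=1$ costs at least $2\mu^2Q$, while the off-diagonal terms can gain at most $2\mu^2(Q-1)$. The minimizers of $\mathcal E$ therefore correspond one-to-one to the accepted inputs, and all other values exceed the minimum $\mathcal E_0$ by at least $\mu^2>1/2$.

Divide an $ML\times ML$ square into blocks $S_{ij}$ of side $L$, and put two spins $\xi_t,\xi'_t$ at each point. Cut the first layer into $M$ horizontal strips and the second into $M$ vertical strips, so that horizontal strip $i$ crosses vertical strip $j$ in $S_{ij}$. Let $\pi_0$ be the distribution in which the $2M$ strips are independent ferromagnets with coupling $K_0$ and free boundary. Define $\pi\propto\pi_0e^{-\beta\tilde{\mathcal E}}$, where
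\begin{equation}
\tilde{\mathcal E}\coloneqq\frac1{L^2}\sum_{i,j}\Gamma_{ij}\sum_{t\in S_{ij}}\xi_t\xi'_t-\frac Q{L^2}\sum_{t\in S_{11}}\xi_t.
\end{equation}
This has the form \eqref{eq:ising}, with bounded coefficients, and constructing it does not require knowing $\mu$. For each input label of $\mathsf C$, carried by wires $i$ and $j$, mark a central point of $S_{ij}$. If wire $k$ carries the sign $s$, let $\xi_c$ be the first-layer spin at a central point of $S_{kk}$. The $2n+1$ marked spins lie in distinct strips.

\subsection{Error analysis}

Up to a common normalization, $W_\pm$ equals
\begin{equation}\label{eq:start}
\E_{\pi_0}\big[\mathbf 1\{\xi_c=\pm1\}\,e^{-\beta\tilde{\mathcal E}}\,\phi_{\tanh1}(y(\xi))\big].
\end{equation}
Both $|\tilde{\mathcal E}|$ and $|\mathcal E|$ are at most $E_{\max}$, so the integrand has norm at most $e^{\sqrt R}$. Call an additive error \emph{negligible} if its norm is $e^{-\Omega(R)}$. Let us transform \eqref{eq:start} in four steps.

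First, by Lemma~\ref{lem:strip}(a), we can replace horizontal strip $i$ by $u_i\zeta^i$ and vertical strip $j$ by $u'_j\zeta'^j$, where all of these variables are independent and $u,u'$ are uniform. The error is negligible.

Second, apply Lemma~\ref{lem:strip}(c) on $S_{ij}$ to $\zeta^i$ with coefficients $\zeta'^j_t$, and then to $\zeta'^j$ with coefficients $\E\zeta^i_t$. Part (b) applies to all but an $O(R/L)$ fraction of the block. So, outside an event of probability $O(M^2)e^{-\Omega(R^2)}$,
\begin{equation}
\frac1{L^2}\sum_{t\in S_{ij}}\zeta^i_t\zeta'^j_t=\mu^2+O(1/R)\quad\text{for all }i,j,\qquad\frac1{L^2}\sum_{t\in S_{11}}\zeta^1_t=\mu+O(1/R).
\end{equation}
In this case $\beta|\tilde{\mathcal E}-\mathcal E(u,u')|=O(R^{-1/2})$. We can thus replace $\tilde{\mathcal E}$ by $\mathcal E(u,u')$ everywhere, at the cost of a relation $\approx_{o(1)}$ and negligible errors.

Third, average over the configurations $\zeta^i,\zeta'^j$. Given $u,u'$, the marked spins are independent. The indicator averages to $(1\pm\nu u_k)/2$, where $\nu\in[9/10,1]$ is the mean of $\zeta^k$ at the marked spin. Because \eqref{eq:label} is linear in the two signs of a label, the factor for wires $i,j$ averages to $\phi_\lambda(u_i,u'_j)+O(1/R)$, where $\lambda=\mu\tanh1\in[3/5,4/5]$. Since $\phi_\lambda\ge I/10$ on each qubit, dropping these corrections costs $\approx_{O(n/R)}$, and $n/R=o(1)$. We arrive at
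\begin{equation}
4^{-M}\sum_{u,u'}e^{-\beta\mathcal E(u,u')}\,\frac{1\pm\nu u_k}2\,\phi_\lambda(y(u,u')),
\end{equation}
where $y(u,u')$ is the string of labels $(u_i,u'_j)$.

Fourth, the minimizers of $\mathcal E$ contribute exactly
\begin{equation}\label{eq:mainterm}
C\Big(\frac{1\pm\nu}2A_++\frac{1\mp\nu}2A_-\Big),\qquad C\coloneqq4^{-M}e^{-\beta\mathcal E_0}.
\end{equation}
The circuit accepts inputs of both signs, so $A_\pm\ge10^{-n}I$, and \eqref{eq:mainterm} is at least $10^{-n}C\,I$. The remaining terms have total norm at most $4^Me^{-\beta/2}C$. Relative to this lower bound, they contribute at most $(40e^{-5})^M=o(1)$.

Finally, $10^{-n}C\ge e^{-O(\sqrt R)}$. Every negligible additive error is therefore also a relative error $o(1)$ in operator order. This proves \eqref{eq:W} and completes the proof of Lemma~\ref{lem:ising}. \qed

\end{document}
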